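# A Short Consistency Proof for Pooled Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Qin and Zhu showed that their ppQDA rule, which pools the diagonal and the off-diagonal elements of each sample covariance matrix, has vanishing misclassification probability as the dimension and the sample size grow at arbitrary relative rates. We give a short proof of this theorem. One term of the discriminant is discarded because it has a favourable sign, and the others are handled by a single elementary variance bound. The class means are unrestricted, and two of the original conditions are not needed. The argument also covers the pQDA rule. With one more lemma, it covers the semiparametric pQDA rule and removes the restriction on the growth of the dimension.

## 1. Introduction

We consider the problem of assigning a vector $\mathbf x\in\mathbb R^p$ to one of two classes, $\mathcal C_1$ and $\mathcal C_2$, with distributions $N(\boldsymbol\mu_1,\Sigma_1)$ and $N(\boldsymbol\mu_2,\Sigma_2)$. Quadratic discriminant analysis (QDA) does so by comparing two fitted normal densities. When $p$ exceeds the sample sizes, the sample covariance matrices are singular and something must take their place.

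### 1.1 Pooled QDA

Wu, Qin and Zhu (2019), abbreviated below as WQZ, use matrices with one common diagonal value and one common off-diagonal value; see also Wu (2017). Their main theorem says that the resulting rule, ppQDA, is asymptotically perfect.

As described in Section 5 of their paper, the proof passes through a population discriminant $Q$ and shows that $Q$ dominates the error $\widehat Q-Q$ of the sample discriminant. Our comparisons rest on that description, as we have not consulted their supplement. We follow the numbering of their accepted manuscript.

### 1.2 Related work

The concentration of high-dimensional distances underlies the geometric representation of Hall, Marron and Neeman (2005) and the trace-based classifier of Aoshima and Yata (2011). The closest general theory is that of Aoshima and Yata (2019a), who give conditions under which a bias-corrected quadratic discriminant, divided by its expectation, tends to one. Such concentration can fail under the conditions of WQZ (see Section 4).

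Aoshima and Yata (2019b) construct a distance-based classifier by projecting out spiked eigenvectors. We use a similar projection, although only in the analysis. Deb, Mukhopadhyay and Dutta (2025) prove perfect classification for QDA with random projections. They require $\|\boldsymbol\mu_i\|^2=O(p)$ and eigenvalues of smaller order than $p$, neither of which is assumed for ppQDA.

### 1.3 Outline and summary

Our proof rests on two observations. First, only the sign of $\widehat Q$ matters, so a one-sided bound is enough. The only term that can fail to stabilize, relative to its mean and on the scale $p$, always favours the correct class and can be dropped. Second, the *relative* variance of a squared Gaussian norm has a bound that does not involve the mean. Consequently, we need no population discriminant, no bound on the error of an inverse matrix, and no expansion into cross terms.

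Section 2 states the results for normal data, and Section 3 treats nonnormal data. Section 4 discusses the discarded term, and Section 5 concludes. Complete proofs follow in the Supplementary Materials. The whole proof of the main theorem is in Section S1.

## 2. QDA with pooled covariance elements

For $i=1,2$, let $\mathbf y_{i1},\dots,\mathbf y_{in_i}$ be a random sample from $N(\boldsymbol\mu_i,\Sigma_i)$, with sample mean $\widehat{\boldsymbol\mu}_i$ and unbiased sample covariance matrix $\widehat\Sigma_i$. The two samples and $\mathbf x$ are independent, and probabilities refer to all three. We write $\|\cdot\|$ for the Euclidean norm and $\lambda_{\max}$ for the largest eigenvalue.

### 2.1 Basic conditions

All limits are taken along an arbitrary sequence with
$$p\to\infty,\qquad \min(n_1,n_2)\to\infty.$$
The parameters may vary along the sequence, but the constants in the conditions are fixed. The first condition is the following.

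**(C.1)** All elements of $\Sigma_1$ and $\Sigma_2$ are smaller in absolute value than a constant $c$.

### 2.2 Main result: ppQDA

Let $a_i$ and $r_i$ be the averages of the diagonal and of the off-diagonal elements of $\Sigma_i$, and put
$$A_i=(a_i-r_i)I_p+r_i\mathbf 1_p\mathbf 1_p'.$$
Define $\hat a_i$, $\hat r_i$ and $\widehat A_i$ from $\widehat\Sigma_i$ in the same way. The ppQDA rule chooses $\mathcal C_1$ exactly when
$$\widehat Q=\ln\frac{|\widehat A_1|}{|\widehat A_2|}+(\mathbf x-\widehat{\boldsymbol\mu}_1)'\widehat A_1^{-1}(\mathbf x-\widehat{\boldsymbol\mu}_1)-(\mathbf x-\widehat{\boldsymbol\mu}_2)'\widehat A_2^{-1}(\mathbf x-\widehat{\boldsymbol\mu}_2)\le0 .$$
We use three further conditions of WQZ, for $i=1,2$:

**(A.1)** $a_i-r_i>\delta_i>0$ and $p[a_i+(p-1)r_i]>\delta_i'>0$;

**(A.2)** $|(a_1-r_1)-(a_2-r_2)|>\delta_0>0$;

**(A.3)** $\operatorname{tr}\{(A_i-\Sigma_i)^2\}=o(p^2)$.

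**Theorem 1.** *Under (C.1) and (A.1)–(A.3), and for arbitrary class means,*
$$\mathbb P(\widehat Q>0\mid\mathbf x\in\mathcal C_1)+\mathbb P(\widehat Q\le0\mid\mathbf x\in\mathcal C_2)\to0 .$$

**Remark 1.** This contains Theorem 1 of WQZ. That theorem also assumes $n_1\asymp n_2$, their (C.2), and a bound on the dispersion of the column sums of $\Sigma_i$, their (A.4). Neither is used here.

**Remark 2.** Condition (A.3) serves only to ensure that the variance in unit directions orthogonal to $\mathbf 1_p$ is uniformly $o(p)$. The second half of (A.1) serves only to ensure that $\ln[a_i+(p-1)r_i]=o(p)$.

### 2.3 Special case: pQDA

Using $\hat a_iI_p$ in place of $\widehat A_i$ gives the pQDA rule, which chooses $\mathcal C_1$ exactly when
$$\widehat Q_0=p\ln(\hat a_1/\hat a_2)+\|\mathbf x-\widehat{\boldsymbol\mu}_1\|^2/\hat a_1-\|\mathbf x-\widehat{\boldsymbol\mu}_2\|^2/\hat a_2\le0 .$$
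The conditions of WQZ for this rule are:

**(B.1)** all eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $(c_3,c_4)$, where $0<c_3<c_4<\infty$;

**(B.2)** for $(i,l)=(1,2)$ and $(2,1)$,
$$a_i/a_l-\ln(a_i/a_l)-1+\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2/(pa_l)>c_5>0.$$

**Theorem 2.** *Under (B.1) and (B.2),*
$$\mathbb P(\widehat Q_0>0\mid\mathbf x\in\mathcal C_1)+\mathbb P(\widehat Q_0\le0\mid\mathbf x\in\mathcal C_2)\to0 .$$

## 3. Extension to nonnormal data

Following Lin and Jeon (2003) and Mai and Zou (2015), WQZ relax normality to the following condition.

**(D.1)** For some coordinatewise strictly monotone map $h=(h_1,\dots,h_p)$, the image under $h$ of an observation from $\mathcal C_i$ has distribution $N(\boldsymbol\mu_i,\Sigma_i)$, $i=1,2$.

As in their paper, we normalize $h$ so that each $h_j$ is increasing, $\boldsymbol\mu_1=\mathbf 0$, and $\Sigma_1$ has unit diagonal.

Let $\widehat F_{1j}$ be the empirical distribution function of coordinate $j$ in the first sample, with its values clipped to $[n_1^{-2},1-n_1^{-2}]$. Put $\hat h_j=\Phi^{-1}\circ\widehat F_{1j}$, where $\Phi$ is the standard normal distribution function. With $\widehat{\boldsymbol\mu}_2$ and $\hat a_2$ computed from the vectors $\hat h(\mathbf y_{2k})$, the Se-pQDA rule chooses $\mathcal C_1$ exactly when
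$$\widehat Q_{\hat h,0}=-p\ln\hat a_2+\|\hat h(\mathbf x)\|^2-\|\hat h(\mathbf x)-\widehat{\boldsymbol\mu}_2\|^2/\hat a_2\le0 .$$

**Theorem 3.** *Assume (D.1). If the transformed data satisfy (B.1), (B.2) and $\max_j|\mu_{2j}|<c_6$ for a constant $c_6$, then*
$$\mathbb P(\widehat Q_{\hat h,0}>0\mid\mathbf x\in\mathcal C_1)+\mathbb P(\widehat Q_{\hat h,0}\le0\mid\mathbf x\in\mathcal C_2)\to0 .$$

**Remark 3.** Theorem 3 of WQZ also requires $p\exp(-Cn^{1/3-\theta})\to0$ for some $C>0$ and $0<\theta<1/3$, where $n\asymp n_1\asymp n_2$. This can be dropped because the $p$ transformations need only be accurate on average.

## 4. Discussion

An example shows why we bound $\widehat Q$ from one side. Take
$$\boldsymbol\mu_1=\boldsymbol\mu_2=\mathbf 0,\qquad \Sigma_1=I_p+(1-p^{-1})\mathbf 1_p\mathbf 1_p',\qquad \Sigma_2=2I_p,\qquad n_1=n_2.$$
Here $A_i=\Sigma_i$, and all the conditions of Theorem 1 of WQZ hold.

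Let $\mathbf x\in\mathcal C_1$ and $Z\sim N(0,1)$. In the notation of Section S1, the term we discard is $\|P(\mathbf x-\widehat{\boldsymbol\mu}_2)\|^2/\hat\beta_2$. Its numerator is distributed as $(p+2/n_2)Z^2$, and its denominator tends to $2$ in probability. Combining this with the limits of the other terms, obtained in Section S1, gives
$$\widehat Q/p\ \to\ \tfrac12-\ln2-\tfrac12Z^2\quad\text{in distribution}.$$
The limit is negative but random. Hence no deterministic normalization makes $\widehat Q$ tend to one in probability, and an argument based on such a limit cannot give Theorem 1 in full.

## 5. Conclusion

The consistency of ppQDA reduces to the inequality $\ln\rho<\rho-1$ for $\rho\ne1$, where $\rho$ is the ratio of the two classes' average variances orthogonal to $\mathbf 1_p$. The direction $\mathbf 1_p$ may help classification a great deal, but the harm it can do is only $O_P(\ln p)$, against a margin of order $p$.

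## Supplementary Materials

### S1. Proof of Theorem 1

We begin with a consequence of the classical formula for the variance of a squared normal variable.

**Lemma 1.** *If $\mathbf w\sim N(\boldsymbol\nu,V)$ with $V\neq0$, then*
$$\operatorname{Var}\left(\frac{\|\mathbf w\|^2}{\mathbb E\|\mathbf w\|^2}\right)\le\frac{4\lambda_{\max}(V)}{\operatorname{tr}V}\le4 .$$

*Proof.* After a rotation, $V=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and the coordinates are independent. Hence
$$\operatorname{Var}\|\mathbf w\|^2=\sum_j(2\lambda_j^2+4\lambda_j\nu_j^2)\le4\lambda_{\max}(V)\,\mathbb E\|\mathbf w\|^2 .$$
Divide by $(\mathbb E\|\mathbf w\|^2)^2$ and use $\mathbb E\|\mathbf w\|^2\ge\operatorname{tr}V$. ∎

*Proof of Theorem 1.* Exchanging the classes preserves the conditions and changes the sign of $\widehat Q$. It therefore suffices to take $\mathbf x\in\mathcal C_1$ and show that $\mathbb P(\widehat Q\ge0)\to0$.

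**Step 1: diagonalize and drop a term.** Put $m=p-1$, and consider the orthogonal projections $P=p^{-1}\mathbf 1_p\mathbf 1_p'$ and $H=I_p-P$. Then $A_i=\alpha_iH+\beta_iP$, where
$$\alpha_i=a_i-r_i=\frac{\operatorname{tr}(H\Sigma_i)}m\in(\delta_i,\,2c),\qquad \beta_i=a_i+mr_i=\operatorname{tr}(P\Sigma_i)\in(\delta_i'/p,\ cp). \tag{S.1}$$
The bounds come from (A.1) and (C.1). The identities also hold with hats, and $\hat\alpha_i,\hat\beta_i>0$ almost surely.

Write $D_i=\|H(\mathbf x-\widehat{\boldsymbol\mu}_i)\|^2/m$. Dropping the nonpositive term $-\|P(\mathbf x-\widehat{\boldsymbol\mu}_2)\|^2/\hat\beta_2$ from $\widehat Q$ gives
$$\frac{\widehat Q}m\le\ln\frac{\hat\alpha_1}{\hat\alpha_2}+\frac{D_1}{\hat\alpha_1}-\frac{D_2}{\hat\alpha_2}+\frac1m\left\{\ln\frac{\hat\beta_1}{\hat\beta_2}+\frac{\|P(\mathbf x-\widehat{\boldsymbol\mu}_1)\|^2}{\hat\beta_1}\right\}. \tag{S.2}$$

**Step 2: apply Lemma 1.** The matrix $\widehat\Sigma_i$ is distributed as the average of $n_i-1$ independent copies of $\mathbf z\mathbf z'$, where $\mathbf z\sim N(\mathbf 0,\Sigma_i)$ (Anderson, 2003, Section 3.3). Thus $\hat\alpha_i$ and $\hat\beta_i$ are distributed as averages of $n_i-1$ independent copies of $\|H\mathbf z\|^2/m$ and $\|P\mathbf z\|^2$, respectively. By Lemma 1, $\hat\alpha_i/\alpha_i$ and $\hat\beta_i/\beta_i$ have mean one and variance at most $4/(n_i-1)$.

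Next, $H\Sigma_iH=\alpha_iH+H(\Sigma_i-A_i)H$, so (A.3) gives
$$\lambda_{\max}(H\Sigma_iH)\le2c+[\operatorname{tr}\{(\Sigma_i-A_i)^2\}]^{1/2}=o(p).$$
The normal vector $H(\mathbf x-\widehat{\boldsymbol\mu}_i)$ has covariance matrix $H(\Sigma_1+\Sigma_i/n_i)H$. This matrix has largest eigenvalue $o(p)$ and trace at least $m\delta_1$, so $\operatorname{Var}(D_i/\mathbb ED_i)\to0$ by Lemma 1. Chebyshev's inequality now yields
$$\hat\alpha_i/\alpha_i\to1,\qquad\hat\beta_i/\beta_i\to1,\qquad D_i/\mathbb ED_i\to1\qquad\text{in probability}. \tag{S.3}$$

**Step 3: read off the sign.** We have
$$\mathbb ED_1=(1+n_1^{-1})\alpha_1,\qquad\mathbb ED_2\ge\alpha_1,\qquad\mathbb E\|P(\mathbf x-\widehat{\boldsymbol\mu}_1)\|^2=(1+n_1^{-1})\beta_1 .$$
Inside the braces in (S.2), the first term is $O_P(\ln p)$ by (S.1) and (S.3). The second is $O_P(1)$ by Markov's inequality and (S.3).

By (S.1) and (A.2), the ratio $\rho=\alpha_1/\alpha_2$ stays in a fixed compact subset of $(0,\infty)\setminus\{1\}$. On that set, $\rho-1-\ln\rho\ge\kappa$ for some constant $\kappa>0$. Therefore (S.2) and (S.3) give
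$$\widehat Q/m\le\ln\rho+1-\rho+o_P(1)\le-\kappa+o_P(1),$$
and $\mathbb P(\widehat Q\ge0)\to0$. ∎

### S2. Proof of Theorem 2

Let $\mathbf x\in\mathcal C_1$, and put $T_i=\|\mathbf x-\widehat{\boldsymbol\mu}_i\|^2/p$ and $\rho=a_1/a_2$. By (B.1), $\ln\rho$ is bounded, and the covariance matrix of $\mathbf x-\widehat{\boldsymbol\mu}_i$ has all its eigenvalues in $(c_3,2c_4)$. As in Step 2, Lemma 1 gives $\hat a_i/a_i\to1$ and $T_i/\mathbb ET_i\to1$ in probability.

Now $\mathbb ET_1/a_1\to1$, while (B.2) gives
$$\mathbb ET_2/a_2\ge\rho+\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2/(pa_2)>1+\ln\rho+c_5 .$$
It follows that
$$\widehat Q_0/p=\ln(\hat a_1/\hat a_2)+T_1/\hat a_1-T_2/\hat a_2\le-c_5+o_P(1).$$
By symmetry, $\widehat Q_0/p\ge c_5+o_P(1)$ when $\mathbf x\in\mathcal C_2$. ∎

Both bounds remain valid if $(\widehat{\boldsymbol\mu}_1,\hat a_1)$ is replaced by $(\boldsymbol\mu_1,a_1)$. The replacement only makes one ratio exactly one and removes the summand $\Sigma_1/n_1$ from a covariance matrix.

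### S3. Proof of Theorem 3

**Lemma 2.** *For $n\ge2$, let $\widehat F$ be the empirical distribution function of $n$ independent $N(0,1)$ variables, clipped to $[n^{-2},1-n^{-2}]$. Put $e_n(t)=\mathbb E\{\Phi^{-1}(\widehat F(t))-t\}^2$. Then, for every $t\in\mathbb R$, we have $e_n(t)\le10t^2+24$, and $e_n(t)\to0$ as $n\to\infty$.*

*Proof.* Fix $t$, and write $q=\Phi(t)$, $U=\widehat F(t)$ and $G=\Phi^{-1}(U)$. Let $B\sim\operatorname{Bin}(n,q)$ count the observations not exceeding $t$. Checking the cases $B=0$, $0<B<n$ and $B=n$ shows that
$$2U\ge\Big(\frac{B+1}{n+1}\Big)^2,\qquad2(1-U)\ge\Big(\frac{n-B+1}{n+1}\Big)^2 .$$
The normal tail bound gives $2\min(U,1-U)=2\Phi(-|G|)\le e^{-G^2/2}$, and hence
$$e^{G^2/4}\le\frac{n+1}{B+1}+\frac{n+1}{n-B+1}.$$
We apply the standard binomial identity $\mathbb E\{(n+1)/(B+1)\}=\{1-(1-q)^{n+1}\}/q$, and its analogue for $n-B$, to obtain
$$\mathbb Ee^{G^2/4}\le\frac1q+\frac1{1-q}\le\frac2{\Phi(-|t|)}\le2\sqrt{2\pi}\,e^{(|t|+1)^2/2}\le e^{t^2+3}. \tag{S.4}$$
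The third inequality comes from integrating the normal density over $[|t|,|t|+1]$.

By Jensen's inequality, $\mathbb EG^2\le4t^2+12$, so $e_n(t)\le2\mathbb EG^2+2t^2\le10t^2+24$. For fixed $t$, the law of large numbers gives $G\to t$ in probability, and (S.4) makes $G^2$ uniformly integrable in $n$. Thus $e_n(t)\to0$. ∎

*Proof of Theorem 3.* Put $d=\hat h-h$. Let $\mathbf v$ be $\mathbf x$ (from either class) or one of the $\mathbf y_{2k}$, so that $\mathbf v$ is independent of the first sample. Each $h_j(v_j)$ is normal, with mean in $(-c_6,c_6)$ and variance in $(c_3,c_4)$. Its density is therefore at most
$$f(t)=(2\pi c_3)^{-1/2}\exp\{-(|t|-c_6)_+^2/(2c_4)\}.$$
Since $h_j$ is increasing, $\widehat F_{1j}(v_j)$ is the clipped empirical distribution function of the $n_1$ transformed class-1 values, evaluated at $h_j(v_j)$. These values are independent $N(0,1)$ variables. Conditioning on $\mathbf v$, and then using Lemma 2 and dominated convergence, we get
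$$p^{-1}\mathbb E\|d(\mathbf v)\|^2\le\int e_{n_1}(t)f(t)\,dt\to0 .$$
The integral does not depend on $p$. By Markov's inequality,
$$\eta:=\frac{\|d(\mathbf x)\|}{\sqrt p}+\left\{\frac1{p(n_2-1)}\sum_{k=1}^{n_2}\|d(\mathbf y_{2k})\|^2\right\}^{1/2}=o_P(1).$$

Now write $\widehat Q_{\hat h,0}/p=S_1^2-S_2^2/S_3^2-2\ln S_3$, where
$$S_1=\|\hat h(\mathbf x)\|/\sqrt p,\qquad S_2=\|\hat h(\mathbf x)-\widehat{\boldsymbol\mu}_2\|/\sqrt p,\qquad S_3=\hat a_2^{1/2}.$$
Replacing $\hat h$ by $h$ throughout changes each $S_l$ by at most $\eta$. This follows from the triangle inequality, since the norm of an average is at most the root mean square of the norms, and centring does not increase a sum of squares.

After the replacement, $S_1$ and $S_2$ have bounded second moments, and $S_3^2=a_2+o_P(1)$ with $a_2\in(c_3,c_4)$. Uniform continuity on compact subsets of $[0,\infty)^2\times(0,\infty)$ therefore gives
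$$\widehat Q_{\hat h,0}/p=\widehat Q_{h,0}/p+o_P(1).$$
Here $\widehat Q_{h,0}$ is the pQDA discriminant of the normal data $h(\mathbf x)$ and $h(\mathbf y_{2k})$, with the true class-1 values $(\boldsymbol\mu_1,a_1)=(\mathbf 0,1)$. The two bounds of Section S2 complete the proof. ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd edition. Wiley.

Aoshima, M. and Yata, K. (2011). Two-stage procedures for high-dimensional data. *Sequential Analysis*, 30:356–399.

Aoshima, M. and Yata, K. (2019a). High-dimensional quadratic classifiers in non-sparse settings. *Methodology and Computing in Applied Probability*, 21:663–682. arXiv:1503.04549.

Aoshima, M. and Yata, K. (2019b). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Annals of the Institute of Statistical Mathematics*, 71:473–503. arXiv:1710.10768.

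Deb, A., Mukhopadhyay, M., and Dutta, S. (2025). Ultrahigh-dimensional quadratic discriminant analysis using random projections. arXiv:2505.23324.

Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67:427–444.

Lin, Y. and Jeon, Y. (2003). Discriminant analysis through a semiparametric model. *Biometrika*, 90:379–392.

Mai, Q. and Zou, H. (2015). Sparse semiparametric discriminant analysis. *Journal of Multivariate Analysis*, 135:175–188.

Wu, Y. (2017). *High-dimensional discriminant analysis and covariance matrix estimation*. Thesis, University of Waterloo.

Wu, Y., Qin, Y., and Zhu, M. (2019). Quadratic discriminant analysis for high-dimensional data. *Statistica Sinica*, 29:939–960. Accepted manuscript SS-2016-0034.R2.
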